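# ONLINE DISTRIBUTIONALLY FAVORABLE OPTIMIZATION: THE EXACT PRICE OF ENDOGENOUS OUTLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Favorable Conditional Value-at-Risk (FCVaR) of Jiang and Xie evaluates a decision by its average cost after its own worst scenarios have been trimmed. We ask what a policy that meets the scenarios one at a time can guarantee against the best fixed decision in hindsight, when the fixed decision trims a fraction $\varepsilon$ of the rounds and the policy trims a fraction $\delta$. We determine the optimal competitive ratio for all $\varepsilon$ and $\delta$. It is infinite unless $\delta+(1-\delta)\ln(1-\delta)\ge\varepsilon$, so for small $\varepsilon$ the policy must trim about $\sqrt{2\varepsilon}$ of the rounds. From this threshold on, the ratio has an explicit formula and lies strictly between $1$ and $1.3$. In particular, no amount of extra trimming yields vanishing regret. The same threshold governs quantiles and Winsorized CVaR. The lower bounds hold for a two-stage linear program with one variable per stage. The upper bounds are attained by combining ordinary no-regret learners through one linear program per round.

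**Key words.** Distributionally Favorable Optimization; Online Learning; Competitive Ratio; Trimmed Mean

## 1 Introduction

In a stochastic program, the scenarios that are very costly or infeasible usually depend on the decision. Jiang and Xie [6] call them *endogenous outliers* and handle them by Distributionally Favorable Optimization (DFO). Let $Q:\mathcal X\times\mathcal U\to[0,\infty]$ be the total cost of a decision in a scenario, including the first-stage cost. Their principal model is

$$\inf_{x\in\mathcal X}\ \mathrm{FCVaR}_{1-\varepsilon}\big(Q(x,\tilde\xi)\big).\tag{1.1}$$

Here, for a random variable $Y$ with values in $[0,\infty]$,

$$\mathrm{VaR}_p(Y)=\inf\{t:\mathbb P\{Y\le t\}\ge p\},\qquad \mathrm{FCVaR}_p(Y)=\frac1p\int_0^p\mathrm{VaR}_u(Y)\,du .$$

They also propose the Winsorized measure $\mathrm{WCVaR}_p=p\,\mathrm{FCVaR}_p+(1-p)\mathrm{VaR}_p$ and the Huber-skip measure $\mathrm{HCVaR}(Y,H)=\mathbb E\min\{Y,H\}$. They name the worst-case regret of FCVaR and the use of contextual information as directions for further work, without fixing a model for either.

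This paper studies (1.1) when the scenarios arrive sequentially. In round $t\in[N]$, a possibly randomized policy chooses $x_t\in\mathcal X$, then observes $\xi_t\in\mathcal U$ and pays $Q(x_t,\xi_t)$. The policy knows $Q$ and $N$, and the scenario sequence is arbitrary. Let $Y_N$ follow the empirical distribution of the costs $Q(x_t,\xi_t)$. For a fixed decision $x$, let $Z_N(x)$ follow the empirical distribution of the costs $Q(x,\xi_t)$. After the last round, the policy and each fixed decision trim their own worst rounds.

**Definition 1.1.** *Let $\mathrm R\in\{\mathrm{VaR},\mathrm{FCVaR},\mathrm{WCVaR}\}$ and $\varepsilon,\delta\in(0,1)$. A number $\rho>0$ is "attainable" if every instance with finite $\mathcal U$ admits policies and numbers $\Delta_N\to0$ with the following property. For all large $N$ and every scenario sequence, with probability at least $1-\Delta_N$,*

$$\mathrm R_{1-\delta-\Delta_N}(Y_N)\le\rho\,v_N+\Delta_N,\qquad\text{where } v_N:=\inf_{x\in\mathcal X}\mathrm R_{1-\varepsilon}(Z_N(x)).\tag{1.2}$$

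*The infimum of the attainable numbers is denoted by $\rho_{\mathrm R}(\varepsilon,\delta)$, with $\inf\emptyset=\infty$.*

Vanishing regret is the case $\delta=\varepsilon$ and $\rho=1$. HCVaR is an average of bounded losses, so it does admit vanishing regret when $\mathcal U$ is finite. The definition therefore isolates the difficulty caused by trimming. Our upper bounds do not need $\mathcal U$ to be finite.

### 1.1 Motivating Examples

**Example 1. Planning a Single Resource.** A planner buys capacity $x\in[0,\bar x]$ at unit price, and then serves a demand $d$ at unit cost $q\ge0$:

$$Q(x,(d,q))=x+\min_y\{qy:\ d\le y\le x\}.\tag{1.3}$$

The cost is $x+qd$ if $d\le x$, and $\infty$ otherwise. This is the resource planning problem of [6, Example 5] with one resource and one customer type. A round can become an outlier because the capacity was too small, or because it was far larger than the hindsight optimum. The planner recognizes the first kind at once, but may recognize the second only at the end. ⋄

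**Example 2. Solving (1.1) in Every Round Fails.** Take $q=0$ in (1.3), and tell the planner the distribution of each demand in advance. In a small fraction $s$ of the rounds, the demand is $1$. In the others, it is $M>1$ with probability $\varepsilon/(1-s)$ and $1$ otherwise. Under the pooled distribution, $x=1$ fails with probability $\varepsilon$, so (1.1) has value $1$.

A planner who solves (1.1) for each round's distribution buys $M$ in a fraction $1-s$ of the rounds. The resulting $\mathrm{FCVaR}_{1-\delta}$ is at least $M(1-s/(1-\delta))$. This rule thus has an unbounded ratio for every $\delta<1$. ⋄

### 1.2 Literature Review

The guarantees in [6] concern i.i.d. samples. For arbitrary sequences, non-additive criteria are known to obstruct vanishing regret. Even-Dar, Kearns, and Wortman [5] showed this for the Sharpe ratio and the mean-variance criterion, and Mannor, Tsitsiklis, and Yu [9] for long-run constraints. Van Erven, Sachs, Koolen, and Kotłowski [12] obtained tight bounds for online convex optimization with outliers. In their model, the learner and the comparator are evaluated on the same inlier rounds, whereas here each has its own.

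The closest work is that of Srinivas [11] on online prediction intervals. There, the benchmark is the shortest fixed interval that misses a fraction $\varepsilon$ of the points. If every interval played must be within a factor $\rho>3$ of that length, the optimal miss rate has order $\min\{\varepsilon\log\Gamma/\log\rho,\,1\}$, where $\Gamma$ is the ratio of the largest to the smallest length considered. Nothing nontrivial survives as $\Gamma\to\infty$. Under trimming, an overly expensive round is simply another outlier. We show that a guarantee independent of $\Gamma$ then exists for general costs, and we find it exactly. We are not aware of earlier bounds on $\rho_{\mathrm R}$.

We borrow two tools. The first comes from monopoly pricing with limited information, where log-uniform prices and equal-revenue distributions are the extremal strategies [1, 3, 10]. The function $\mu$ below appears there as the mean of an equal-revenue distribution. The second is the exponential-weights form of Blackwell approachability [2], as presented by Lee, Noarov, Pai, and Roth [7].

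### 1.3 Summary of Contributions

- We compute $\rho_{\mathrm{FCVaR}}$ and $\rho_{\mathrm{VaR}}$ for all $(\varepsilon,\delta)$, and $\rho_{\mathrm{WCVaR}}$ up to and including their common threshold.
- We repair the rule in Example 2. It suffices to solve the FCVaR program at a random, log-uniformly distributed level.
- We obtain the same ratios without forecasts and without any bound on the costs, with explicit error terms.
- We prove the matching lower bounds on Example 1, by revealing the scale of the optimal decision one digit at a time.

**Organization.** Section 2 states the main theorem. Section 3 treats known conditional distributions, and Section 4 treats arbitrary sequences. Section 5 proves the lower bounds. Section 6 lists what remains open.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $(t)_+=\max\{t,0\}$, and $\mathbb I$ is the indicator function. Each of the three measures $\mathrm R_p$ is nondecreasing in $p$ and is an average of the quantiles $\mathrm{VaR}_u$ with $u\le p$.

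## 2 The Optimal Online Ratio Has a Sharp Threshold

The function $\mu(b)=b(1+\ln(1/b))$ is an increasing bijection of $(0,1)$. Define $\delta^*=\delta^*(\varepsilon)$ by $\mu(1-\delta^*)=1-\varepsilon$, that is,

$$\varepsilon=\delta^*+(1-\delta^*)\ln(1-\delta^*)=\sum_{k\ge2}\frac{(\delta^*)^k}{k(k-1)}.$$

The series gives $\sqrt\varepsilon\le\delta^*\le\sqrt{2\varepsilon}$, and $\delta^*\sim\sqrt{2\varepsilon}$ as $\varepsilon\to0$.

Throughout, $\kappa=1-\delta$ is the fraction of rounds that the policy keeps. On $(0,\kappa]$, the function $a\mapsto a+\kappa\ln(1/a)$ decreases strictly from $\infty$ to $\mu(\kappa)$. Hence, if $\delta\ge\delta^*$, there is a unique $a\in(0,\kappa]$ with

$$a+\lambda\kappa=1-\varepsilon,\qquad\text{where }\lambda:=\ln(1/a).\tag{2.1}$$

We have $a=\kappa$ exactly when $\delta=\delta^*$.

**Theorem 2.1.** *Let $\varepsilon,\delta\in(0,1)$.*

*(i) If $\delta<\delta^*$, then $\rho_{\mathrm{VaR}}=\rho_{\mathrm{FCVaR}}=\rho_{\mathrm{WCVaR}}=\infty$.*

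*(ii) If $\delta\ge\delta^*$, then $\rho_{\mathrm{VaR}}=1$ and*

$$\rho_{\mathrm{FCVaR}}=\rho^*:=\frac{(1-\varepsilon)(1-a)}{\lambda\kappa}=1+\frac{a\varepsilon}{1-\varepsilon-a}.\tag{2.2}$$

*(iii) If $\delta\ge\delta^*$, then $\rho_{\mathrm{WCVaR}}\le\delta^*/\varepsilon$, with equality when $\delta=\delta^*$.*

*Proof.* The upper bounds are proved in Section 4.2 and the lower bounds in Section 5.2. ∎

**Table 1:** The Threshold and the Optimal Ratios at $\delta=\delta^*$.

| $\varepsilon$ | $\delta^*$ | $\rho_{\mathrm{VaR}}$ | $\rho_{\mathrm{FCVaR}}$ | $\rho_{\mathrm{WCVaR}}$ |
|---|---|---|---|---|
| 0.001 | 0.044 | 1 | 1.022 | 44.4 |
| 0.01 | 0.138 | 1 | 1.067 | 13.8 |
| 0.05 | 0.299 | 1 | 1.141 | 5.98 |
| 0.10 | 0.412 | 1 | 1.188 | 4.12 |
| 0.50 | 0.813 | 1 | 1.298 | 1.63 |

Theorem 2.1 has several consequences.

(i) Since $\rho^*>1$, FCVaR does not admit vanishing regret for any $\varepsilon>0$, even if the policy may trim 99% of its rounds.

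(ii) The FCVaR ratio is either infinite or below $1.3$. Indeed, it is nonincreasing in $\delta$, and at $\delta^*$ it equals $(1-e^{-\lambda})(1+1/\lambda)$. This expression is largest at the positive root $\lambda\approx1.793$ of $e^\lambda=1+\lambda+\lambda^2$, where it is about $1.2984$.

(iii) The experiments in [6] found little difference between FCVaR and WCVaR. Online, their ratios at the threshold tend to $1$ and to $\infty$, respectively, as $\varepsilon\to0$.

(iv) Up to vanishing errors, a policy can keep 18.6% of its costs at or below the best median cost in hindsight. No policy can guarantee that 18.7% are within any fixed factor of that median.

The threshold is not special to these three measures. For a probability measure $\nu$ on $(0,1)$, let $\mathrm R_\nu=\int\mathrm{VaR}_u\,d\nu(u)$. This family also contains the In-CVaR of [8].

**Corollary 2.2.** *Suppose that the supports of $\nu$ and $\nu'$ have largest points $1-\varepsilon$ and $1-\delta$. Replace (1.2) by $\mathrm R_{\nu'}(Y_N)\le\rho\inf_x\mathrm R_\nu(Z_N(x))+\Delta_N$. Then some finite $\rho$ is attainable if $\delta>\delta^*(\varepsilon)$, and none is if $\delta<\delta^*(\varepsilon)$.*

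*Proof.* For each small $t>0$ there is $C<\infty$ such that

$$C^{-1}\mathrm{VaR}_{1-\varepsilon-t}\le\mathrm R_\nu\le\mathrm{VaR}_{1-\varepsilon},\qquad C^{-1}\mathrm{VaR}_{1-\delta-t}\le\mathrm R_{\nu'}\le\mathrm{VaR}_{1-\delta}.$$

Also, $\delta^*(\cdot)$ is continuous. The first claim follows from Theorem 2.1(ii) for VaR at $(\varepsilon+t,\delta-t)$. The second follows from Theorem 2.1(i) for VaR at $(\varepsilon,\delta+t)$. ∎

## 3 Contextual DFO: Randomizing the Trimming Level

In Sections 3 and 4 we assume $\delta\ge\delta^*$ and take $a,\lambda$ from (2.1).

We use the formula $\mathrm{FCVaR}_p(Y)=\sup_{\beta>0}\{\beta-\mathbb E(\beta-Y)_+/p\}$; see [6, (2.2)]. It holds for $[0,\infty]$-valued $Y$ and $p\in(0,1]$, as one sees by writing $\mathbb E(\beta-Y)_+=\int_0^1(\beta-\mathrm{VaR}_u(Y))_+\,du$ and letting $\beta$ tend to $\mathrm{VaR}_p(Y)$. Thus, for finite $v$,

$$\mathrm{FCVaR}_p(Y)\le v\iff\mathbb E(1-Y/\beta)_+\ge p\,(1-v/\beta)\ \text{ for all }\beta>0.\tag{3.1}$$

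In particular, $\mathrm{FCVaR}_p(Y)\le\mathbb E[Y\mid A]$ for every event $A$ with $\mathbb P(A)\ge p$.

We attach two functions from $[0,\infty]$ to $[0,1]$ to each of VaR and FCVaR:

$$\begin{array}{lll}\mathrm R=\mathrm{VaR}: & f(y)=\mathbb I(y\le1), & g(y)=\mathbb I(y\le1);\\[2pt] \mathrm R=\mathrm{FCVaR}: & f(y)=(1-y)_+, & g(y)=(1-(1-a)y)_+.\end{array}$$

Let $\tilde p$ have density $1/(\lambda p)$ on $[a,1]$. The next lemma yields inequalities that are linear in the cost distributions. They can therefore be averaged over contexts or rounds, which is not possible for the trimmed measures themselves.

**Lemma 3.1.** *Let $\mathrm R\in\{\mathrm{VaR},\mathrm{FCVaR}\}$, and let $Z_1,\dots,Z_m$ be random variables with values in $[0,\infty]$. Let $i(p)$ be the smallest index minimizing $\mathrm R_p(Z_i)$, and put $\pi_i=\mathbb P\{i(\tilde p)=i\}$. Then, for all $j\in[m]$ and $\beta>0$,*

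$$a+\lambda\sum_{i\in[m]}\pi_i\,\mathbb Ef(Z_i/\beta)\ \ge\ \mathbb Eg(Z_j/\beta).\tag{3.2}$$

*Proof.* The left-hand side equals $a+\int_a^1p^{-1}\,\mathbb Ef(Z_{i(p)}/\beta)\,dp$, and the integrand is nonnegative.

**Part I (VaR).** The right-hand side is $\alpha:=\mathbb P\{Z_j\le\beta\}$, and we may assume $\alpha>a$. For $p\in[a,\alpha]$ we have $\mathrm{VaR}_p(Z_{i(p)})\le\mathrm{VaR}_p(Z_j)\le\beta$, so the integrand is at least $1$. The left-hand side is thus at least $\alpha$.

**Part II (FCVaR).** Let $A=\{(1-a)Z_j<\beta\}$ and $\alpha=\mathbb P(A)$. The right-hand side is at most $\alpha$, so we may again assume $\alpha>a$. With $\zeta=\mathbb E[Z_j\mid A]/\beta$, the right-hand side equals $\alpha-\alpha(1-a)\zeta$.

For $p\in[a,\alpha]$ we have $\mathrm{FCVaR}_p(Z_{i(p)})\le\mathrm{FCVaR}_p(Z_j)\le\beta\zeta$. By (3.1), the integrand is then at least $1-\zeta$. Hence the left-hand side is at least

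$$a+(\alpha-a)(1-\zeta)=\alpha-(\alpha-a)\zeta\ \ge\ \alpha-\alpha(1-a)\zeta.\qquad∎$$

Now suppose that a context $\tilde z$ is observed before the decision. The policy knows the conditional distribution of $\tilde\xi$ given each context, but not how often the contexts occur.

**Theorem 3.2.** *Let $\mathcal X$ and the set of contexts be finite, and let $\mathrm R\in\{\mathrm{VaR},\mathrm{FCVaR}\}$. Draw $\tilde p$ independently of $(\tilde z,\tilde\xi)$, and choose the first decision that minimizes $\mathrm R_{\tilde p}(Q(x,\tilde\xi))$ under the conditional distribution given $\tilde z$. Let $Y$ be the resulting cost. Then, for every distribution of $\tilde z$ and every decision rule $x(\cdot)$ with cost $Z=Q(x(\tilde z),\tilde\xi)$, we have, respectively,*

$$\mathrm{VaR}_{\kappa}(Y)\le\mathrm{VaR}_{1-\varepsilon}(Z)\qquad\text{or}\qquad\mathrm{FCVaR}_{\kappa}(Y)\le\rho^*\,\mathrm{FCVaR}_{1-\varepsilon}(Z).$$

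*Proof.* Applying Lemma 3.1 in each context and averaging gives $a+\lambda\mathbb Ef(Y/\beta)\ge\mathbb Eg(Z/\beta)$ for all $\beta>0$.

For VaR, every $\beta>\mathrm{VaR}_{1-\varepsilon}(Z)$ then satisfies $\mathbb P\{Y\le\beta\}\ge(1-\varepsilon-a)/\lambda=\kappa$.

For FCVaR, suppose that $\mathrm{FCVaR}_{1-\varepsilon}(Z)\le v<\infty$. Applying (3.1) to $Z$ at $\beta/(1-a)$ gives

$$\frac{\mathbb Eg(Z/\beta)-a}{\lambda}\ \ge\ \frac{(1-\varepsilon)\big(1-(1-a)v/\beta\big)-a}{\lambda}\ =\ \kappa\Big(1-\frac{\rho^*v}{\beta}\Big).\tag{3.3}$$

Hence $\mathbb E(1-Y/\beta)_+\ge\kappa(1-\rho^*v/\beta)$ for all $\beta>0$, and (3.1) completes the proof. ∎

## 4 Arbitrary Sequences: Huber-skip Learners Attain the Optimal Ratio

We now drop all distributional knowledge. The sets $\mathcal X$ and $\mathcal U$ may be infinite, and $\xi_t$ may depend on $x_1,\dots,x_{t-1}$. We require only ordinary regret bounds for bounded payoffs.

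**Assumption 1.** *For each $\beta>0$ there is a "base learner" that maps $\xi_1,\dots,\xi_{t-1}$ to a finitely supported distribution $\sigma_t$ on $\mathcal X$ and satisfies, on every sequence,*

$$\sum_{t\in[N]}\mathbb E_{x\sim\sigma_t}\,g\big(Q(x,\xi_t)/\beta\big)\ \ge\ \sup_{x\in\mathcal X}\sum_{t\in[N]}g\big(Q(x,\xi_t)/\beta\big)-r_N.$$

For FCVaR, $g(y/\beta)=1-\min\{y,H\}/H$ with $H=\beta/(1-a)$. The assumption is then a regret bound for HCVaR.

Recall that exponential weights over $K$ actions, with payoffs in an interval of length $B$, has regret at most $B\sqrt{(N/2)\ln K}$ on every sequence [4, Theorem 2.2]. This verifies Assumption 1 in two cases.

- If $\mathcal X$ is finite, we may take $r_N=\sqrt{(N/2)\ln|\mathcal X|}$.
- If $\mathcal U$ is finite, the payoff vectors of the decisions lie in $[0,1]^{\mathcal U}$. Split this cube into cubes of side $1/N$, and keep one decision from each occupied cube. This gives $r_N=1+\sqrt{(N/2)|\mathcal U|\ln N}$.

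### 4.1 The Policy and Its Guarantee

Fix $\mathrm R\in\{\mathrm{VaR},\mathrm{FCVaR}\}$ and numbers $0<v_{\min}\le v_{\max}$. These numbers delimit the benchmark values of interest and place no restriction on the costs. Let $h=N^{-1/2}$ and

$$\beta_j=v_{\min}(1+h)^{j-1},\qquad j\in[m],$$

where $m$ is the first index with $\beta_m\ge\rho^*v_{\max}/h$.

**Lemma 4.1.** *For every probability vector $w\in\mathbb R^m$ there is a probability vector $\pi\in\mathbb R^m$ such that*

$$\sum_{j\in[m]}w_j\Big[g(y_j/\beta_j)-\lambda\sum_{i\in[m]}\pi_if(y_i/\beta_j)\Big]\le a\qquad\text{for all }y\in[0,\infty]^m.\tag{4.1}$$

*It can be found by a linear program with $2m$ variables and $O(m^2)$ constraints.*

*Proof.* The left-hand side equals $\sum_i\psi_i(y_i)$, where

$$\psi_i(y)=w_i\,g(y/\beta_i)-\lambda\pi_i\sum_{j\in[m]}w_jf(y/\beta_j).$$

Each $\psi_i$ attains its maximum on the finite set $\Lambda=\{0,\infty\}\cup\{\beta_j,\ \beta_j/(1-a):j\in[m]\}$. For VaR, this is because $\psi_i$ is piecewise constant and every piece meets $\Lambda$. For FCVaR, $\psi_i$ is continuous, piecewise linear with breakpoints in $\Lambda$, and eventually zero. So it suffices to impose (4.1) on $\Lambda^m$. Equivalently, we seek $\pi$ and numbers $s_i$ with $\sum_is_i\le a$ and $s_i\ge\psi_i(y)$ for all $y\in\Lambda$. This is the linear program.

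To prove feasibility, consider the finite zero-sum game in which the minimizer picks $i\in[m]$, the maximizer picks $y\in\Lambda^m$, and the payoff is $\sum_jw_j[g(y_j/\beta_j)-\lambda f(y_i/\beta_j)]$. A mixed strategy of the maximizer is a random vector $(Z_1,\dots,Z_m)$. Lemma 3.1 supplies one reply $\pi$ that satisfies (3.2) for all the pairs $(j,\beta_j)$. Its expected payoff is therefore at most $a$. The minimax theorem now gives (4.1). ∎

The policy runs one base learner for each $\beta_j$, with output $\sigma_t^j$. It also runs exponential weights over $[m]$, with output $w_t$. Round $t$ proceeds as follows.

1. Compute $\pi_t$ satisfying (4.1) for $w=w_t$.
2. Draw $x_t$ from the mixture $\bar\sigma_t=\sum_i\pi_{t,i}\,\sigma_t^i$.
3. Pass $\xi_t$ to the base learners, and give each $j\in[m]$ the payoff
$$D_t(j)=\mathbb E_{x\sim\sigma^j_t}\,g\big(Q(x,\xi_t)/\beta_j\big)-\lambda\,\mathbb E_{x\sim\bar\sigma_t}f\big(Q(x,\xi_t)/\beta_j\big)\in[-\lambda,1].$$

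**Theorem 4.2.** *Suppose that Assumption 1 holds. For $\gamma\in(0,1)$, put*

$$\eta=\frac{r_N}{\lambda N}+\Big(2+\frac1\lambda\Big)\sqrt{\frac{\ln(m/\gamma)}{2N}},\qquad\Delta=\eta+h,$$

*and assume $\Delta<\kappa$. With probability at least $1-\gamma$, the following holds for every $x\in\mathcal X$ such that $Z=Z_N(x)$ satisfies $\mathrm R_{1-\varepsilon}(Z)\le v_{\max}$.*

*(i) If $\mathrm R=\mathrm{FCVaR}$, then*

$$\mathrm{FCVaR}_{\kappa-\Delta}(Y_N)\le\frac{\kappa}{\kappa-\Delta}\,\rho^*\max\{v_{\min},\mathrm{FCVaR}_{1-\varepsilon}(Z)\}.$$

*(ii) If $\mathrm R=\mathrm{VaR}$, then for all $u\in(0,\kappa-\Delta]$,*

$$\mathrm{VaR}_u(Y_N)\le(1+h)\max\{v_{\min},\mathrm{VaR}_{a+\lambda(u+\Delta)}(Z)\}.$$

*Proof.* **Step I.** Apply (4.1) with $y_j=Q(x^j,\xi_t)$, where the $x^j\sim\sigma^j_t$ are independent, and take expectations. This gives $\sum_jw_{t,j}D_t(j)\le a$ in every round. The regret bound for exponential weights then yields

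$$\frac1N\sum_{t\in[N]}D_t(j)\le a+(1+\lambda)\sqrt{\frac{\ln m}{2N}}\qquad\text{for all }j\in[m].$$

Given the past and $\xi_t$, the decision $x_t$ has distribution $\bar\sigma_t$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\gamma$,

$$\frac1N\sum_{t\in[N]}\mathbb E_{x\sim\bar\sigma_t}f\big(Q(x,\xi_t)/\beta_j\big)\le\mathbb Ef(Y_N/\beta_j)+\sqrt{\frac{\ln(m/\gamma)}{2N}}\qquad\text{for all }j\in[m].$$

Here and below, expectations involving $Y_N$ and $Z$ are averages over the $N$ rounds. Combining these two bounds with Assumption 1 gives

$$\mathbb Ef(Y_N/\beta_j)\ \ge\ \frac{\mathbb Eg(Z/\beta_j)-a}{\lambda}-\eta\qquad\text{for all }j\in[m],\ x\in\mathcal X.\tag{4.2}$$

**Step II.** To prove (i), let $v=\max\{v_{\min},\mathrm{FCVaR}_{1-\varepsilon}(Z)\}$ and $\phi(\beta)=\mathbb E(1-Y_N/\beta)_+$. By (4.2) and (3.3), $\phi(\beta_j)\ge\kappa(1-\rho^*v/\beta_j)-\eta$. We claim that

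$$\phi(\beta)\ge\kappa-\Delta-\kappa\rho^*v/\beta\qquad\text{for all }\beta>0.\tag{4.3}$$

If $\beta\le\rho^*v$, the right-hand side is negative. Otherwise $\beta>\beta_1$, and we let $\beta_j$ be the largest grid point not exceeding $\beta$. If $j<m$, then

$$\rho^*v/\beta_j\le(1+h)\rho^*v/\beta\le\rho^*v/\beta+h.$$

If $j=m$, then $\rho^*v/\beta_j\le h$. In both cases, (4.3) follows from $\phi(\beta)\ge\phi(\beta_j)$. By (3.1) with $p=\kappa-\Delta$, inequality (4.3) is statement (i).

**Step III.** To prove (ii), let $u'=a+\lambda(u+\Delta)$. By (2.1), $u'\le1-\varepsilon$, so $z:=\mathrm{VaR}_{u'}(Z)\le v_{\max}$. The smallest grid point $\beta_j\ge z$ satisfies $\beta_j\le(1+h)\max\{v_{\min},z\}$. By (4.2), $\mathbb P\{Y_N\le\beta_j\}\ge(u'-a)/\lambda-\eta\ge u$. ∎

Two remarks describe the scope of Theorem 4.2.

(i) We have $m=O(\sqrt N\ln(Nv_{\max}/v_{\min}))$. The range of benchmark values thus enters only the vanishing term $\Delta$, and only through a double logarithm.

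(ii) The theorem also covers continuous decisions and scenarios when the benchmark is the worst-case FCVaR of [6]. By [6, Theorem 4.1], that benchmark replaces $Q$ by $\bar Q(x,\xi)=\sup_{\|\xi'-\xi\|\le\theta}Q(x,\xi')$. Suppose that $\mathcal X\subset\mathbb R^n$ is compact and the uncertainty is in the right-hand side, so that $Q(x,\xi)=c^\top x+\varphi(\xi-Tx)$. Cover $\mathcal X$ by $O(1+1/\theta)^n$ compact subsets on each of which $\|T(x-x')\|\le\theta$, and take a minimizer $x'$ of $c^\top x$ in each. Every $x$ in the subset of $x'$ satisfies

$$Q(x',\xi)\le Q\big(x,\xi+T(x-x')\big)\le\bar Q(x,\xi).$$

Running the policy on these finitely many points gives the guarantee against the worst-case FCVaR, with $r_N=O(\sqrt{Nn\ln(2+1/\theta)})$.

### 4.2 Proof of the Upper Bounds in Theorem 2.1

Let $\mathcal U$ be finite. For each subset of $\mathcal U$ of the form $\{\xi:Q(x,\xi)<\infty\}$, fix one decision that realizes it. Let $B$ bound the finite costs of these finitely many decisions.

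There is nothing to prove if $v_N=\infty$. Otherwise, some decision has finite cost in at least a fraction $1-\varepsilon$ of the rounds, and hence $v_N\le B$. Choose $x$ such that $Z=Z_N(x)$ satisfies $\mathrm R_{1-\varepsilon}(Z)\le v_N+1/N$.

Apply Theorem 4.2 with $v_{\min}=\gamma=1/N$ and $v_{\max}=(B+1)/\varepsilon$. Then $\Delta\to0$. Part (i) shows that $\rho^*$ is attainable for FCVaR. Part (ii) with $u=\kappa-\Delta$ shows that $1$ is attainable for VaR.

For WCVaR, monotonicity in $\delta$ lets us assume $\delta=\delta^*$. We use the VaR policy. Part (ii) applies because $\mathrm{VaR}_{1-\varepsilon}(Z)\le\mathrm{WCVaR}_{1-\varepsilon}(Z)/\varepsilon\le v_{\max}$. Integrating it over $u$ gives

$$\mathrm{WCVaR}_{\kappa-\Delta}(Y_N)\le(1+h)\Big[v_{\min}+\frac1\lambda\int_0^{1-\varepsilon}\mathrm{VaR}_u(Z)\,du+(\delta^*+\Delta)\mathrm{VaR}_{1-\varepsilon}(Z)\Big].$$

Since $\lambda=-\ln(1-\delta^*)\ge\delta^*$ and $(\delta^*)^2\ge\varepsilon$, we have $1/\lambda\le\delta^*/\varepsilon$. The bracket is therefore at most $v_{\min}+\varepsilon^{-1}(\delta^*+\Delta)\mathrm{WCVaR}_{1-\varepsilon}(Z)$. Hence $\delta^*/\varepsilon$ is attainable. ∎

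## 5 No Policy Does Better, Even with a Single Resource

### 5.1 Hiding the Optimal Capacity

The hard sequences fix a capacity $x^*$ and hide the digits of its logarithm. During each phase, the policy must in effect guess the next digit. A low guess causes frequent infeasibility, and a high guess costs far more than $x^*$. The distributions are chosen so that all guesses are equally bad.

**Lemma 5.1.** *Let $b,\tau\in(0,1)$, $s\in(0,1]$, and $M>1$. There is an instance of (1.3) with finite $\mathcal U$ such that, for all large $N$ and every policy, some scenario sequence and some decision $x^*\ge1$ have the following properties.*

*(i) Every cost of $x^*$ lies in $\{x^*,Mx^*,\infty\}$. The value $x^*$ occurs in at least a fraction $s\mu(b)-\tau$ of the rounds. The value $\infty$ occurs in at most a fraction $s(1-\mu(b))+\tau$.*

*(ii) With probability at least $1/2$, the policy pays less than $Mx^*$ in at most a fraction $sb+\tau$ of the rounds.*

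*Proof.* **Step I (Construction).** For an integer $k\ge2$, let $p_i=b^{(k-i)/(k-1)}$ for $i\in[k]$, so that $p_1=b$ and $p_k=1$. Define independent random digits $I,J\in[k]$ by

$$\mathbb P\{I\ge i\}=b/p_i,\qquad\mathbb P\{J\le i\}=p_i .$$

Then

$$\mathbb P\{J\le i\le I\}=b\quad\text{for all }i\in[k],\qquad\mathbb P\{J\le I\}=b+b(k-1)\big(1-b^{1/(k-1)}\big).\tag{5.1}$$

The last quantity tends to $\mu(b)$ as $k\to\infty$. Fix $k$ such that it is at least $\mu(b)-\tau/3$, and fix an integer $L$ with $\exp(-2L\tau^2/9)\le1/4$. For a word of length $l\le L$ over $[k]$, define

$$d(i_1,\dots,i_l)=M^{\sum_{r\le l}(i_r-1)k^{L-r}}.$$

Take $\bar x=M^{k^L}$ and $\mathcal U=\{1,M,\dots,M^{k^L-1}\}\times\{0,M-1\}$.

Let $I_1,\dots,I_L$ be copies of $I$ and let $J_1,J_2,\dots$ be copies of $J$, all independent. Put $x^*=d(I_1,\dots,I_L)$. The sequence starts with $L$ phases of $\lfloor sN/L\rfloor$ rounds each. In round $t$ of phase $l$, the scenario is

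$$\xi_t=\big(d(I_1,\dots,I_{l-1},J_t),\ 0\big).$$

In all remaining rounds, it is $(x^*,M-1)$. For large $N$, the phases are nonempty and together occupy a fraction in $[s-\tau/3,s]$ of the rounds.

The digits after position $l$ contribute at most $k^{L-l}-1$ to the exponent of $x^*$. Therefore

$$d(I_1,\dots,I_{l-1},i)\le x^*\ \text{ if }i\le I_l,\qquad d(I_1,\dots,I_{l-1},i)\ge Mx^*\ \text{ if }i>I_l.\tag{5.2}$$

**Step II (Costs of $x^*$).** After the phases, $x^*$ costs $Mx^*$. In round $t$ of phase $l$, by (5.2), it costs $x^*$ if $J_t\le I_l$ and $\infty$ otherwise.

Let $B_l$ be the fraction of rounds of phase $l$ with $J_t\le I_l$. The variables $B_l\in[0,1]$ are independent, with mean at least $\mu(b)-\tau/3$. By Hoeffding's inequality, their average is at least $\mu(b)-2\tau/3$ with probability at least $3/4$. On that event, (i) holds.

**Step III (Costs of the policy).** Call a round *cheap* if the policy pays less than $Mx^*$. No round after the phases is cheap, since every feasible decision then costs at least $x^*+(M-1)x^*$.

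In round $t$ of phase $l$, let $i_t$ be the largest $i\in[k]$ with $d(I_1,\dots,I_{l-1},i)\le x_t$, and let $i_t=0$ if there is none. Feasibility requires $J_t\le i_t$. By (5.2), $x_t<Mx^*$ requires $i_t\le I_l$. Thus every cheap round satisfies $J_t\le i_t\le I_l$. Let $A_l$ be the fraction of rounds of phase $l$ that satisfy this condition.

Let $\mathcal F_l$ be generated by the policy's random seed, by $I_1,\dots,I_l$, and by the $J_t$ of the first $l$ phases. Then $A_l$ is $\mathcal F_l$-measurable. The scenarios of phase $l$ do not involve $I_l$. Hence $i_t$ is determined by $\mathcal F_{l-1}$ and the earlier $J$'s of the phase, and the pair $(I_l,J_t)$ is independent of this information. By (5.1), $\mathbb E[A_l\mid\mathcal F_{l-1}]\le b$.

By the Azuma–Hoeffding inequality, the average of the $A_l$ is at most $b+\tau/3$ with probability at least $3/4$. On that event, at most a fraction $sb+\tau$ of all rounds are cheap.

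**Step IV.** The events of Steps II and III hold together with probability at least $1/2$, and the first depends only on the digits. So some realization of the digits satisfies (i) and gives the second event conditional probability at least $1/2$. ∎

Step III is unchanged if the policy is told $I_1,\dots,I_{l-1}$ at the start of phase $l$. Exact forecasts of the next scenario's distribution therefore do not help. The argument also survives if $\infty$ is replaced by the finite penalty $M\bar x$ and decisions are restricted to the possible demands. After rescaling, the lower bounds thus hold for prediction with finitely many experts and losses in $[0,1]$.

### 5.2 Proof of the Lower Bounds in Theorem 2.1

Let $W_\theta$ equal $0$ with probability $\theta$ and $1$ otherwise. If $\theta\ge p$, all three measures $\mathrm R_p(W_\theta)$ vanish. If $\theta<p$, then

$$\mathrm{VaR}_p(W_\theta)=1,\qquad\mathrm{FCVaR}_p(W_\theta)=1-\theta/p,\qquad\mathrm{WCVaR}_p(W_\theta)=1-\theta.$$

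Suppose that $\rho<\infty$ is attainable. Take $b$ and $s$ with

$$sb<\kappa,\qquad s(1-\mu(b))<\varepsilon,\qquad s\mu(b)\ne1-\varepsilon,$$

and apply Lemma 5.1 with small $\tau$. For large $N$, the event in Lemma 5.1(ii) and inequality (1.2) hold together with positive probability. In that case,

$$\begin{aligned}\mathrm{VaR}_u(Y_N)&\ge Mx^*\,\mathrm{VaR}_u(W_{sb+\tau})&&\text{for all }u,\\ \mathrm{VaR}_u(Z_N(x^*))&\le x^*+Mx^*\,\mathrm{VaR}_u(W_{s\mu(b)-\tau})&&\text{for all }u\le1-\varepsilon.\end{aligned}$$

Substituting into (1.2) and dividing by $Mx^*\ge1$, we obtain

$$\mathrm R_{\kappa-\Delta_N}(W_{sb+\tau})\le\rho\big[M^{-1}+\mathrm R_{1-\varepsilon}(W_{s\mu(b)-\tau})\big]+\Delta_N .$$

Letting $N\to\infty$, then $M\to\infty$, and then $\tau\to0$ gives

$$\mathrm R_\kappa(W_{sb})\le\rho\,\mathrm R_{1-\varepsilon}(W_{s\mu(b)}).\tag{5.3}$$

**Part (i).** If $\delta<\delta^*$, then $\mu(\kappa)>1-\varepsilon$. Choose $b<\kappa$ with $\mu(b)>1-\varepsilon$, and let $s=1$. The left-hand side of (5.3) is positive and the right-hand side is zero, a contradiction.

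**Part (ii).** The instance $Q\equiv1$ shows that $\rho_{\mathrm{VaR}}\ge1$.

For FCVaR, first let $\delta>\delta^*$, so that $a<\kappa$ and $\mu(a)<1-\varepsilon$. Take $b=a$, and let $s$ increase to $s_0=\varepsilon/(1-\mu(a))<1$. Since $s_0\mu(a)=s_0-\varepsilon<1-\varepsilon$, inequality (5.3) becomes

$$\frac{\kappa-s_0a}{\kappa}\le\rho\,\frac{1-s_0}{1-\varepsilon}.$$

Using (2.1) and $\lambda a=\mu(a)-a$, we find

$$\lambda(\kappa-s_0a)=(1-\varepsilon-a)-(s_0-\varepsilon)+s_0a=(1-s_0)(1-a).$$

Hence $\rho\ge(1-\varepsilon)(1-a)/(\lambda\kappa)=\rho^*$.

A ratio attainable at $\delta^*$ is attainable at every larger $\delta$. As $\delta\downarrow\delta^*$, the root $a$ stays bounded away from $0$, and uniqueness in (2.1) forces $a\to1-\delta^*$. The bound therefore extends to $\delta=\delta^*$.

**Part (iii).** Let $\delta=\delta^*$ and $b<\kappa$, and let $s$ increase to $s_0=\varepsilon/(1-\mu(b))<1$. For WCVaR, (5.3) becomes $1-s_0b\le\rho(1-s_0+\varepsilon)$. As $b\uparrow\kappa$, we have $s_0\to1$, and so $\delta^*\le\rho\varepsilon$. ∎

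### 5.3 A Few Cost Levels Already Force the Order $\sqrt\varepsilon$

Lemma 5.1 uses a very large number of demand levels to reach the exact constants. The order of the threshold appears with only $O(\varepsilon^{-1/2})$ levels. The next construction raises the scale phase by phase, in the spirit of the lower bound in [11].

**Proposition 5.2.** *Let $\varepsilon\le\delta\le\sqrt\varepsilon/5$, $L=\lceil5\delta/\varepsilon\rceil$, and $M>1$. Consider (1.3) with $q=0$, demands in $\{1,M,\dots,M^L\}$, and $\bar x=M^L$. For each of the three measures, any policies satisfying (1.2) on this instance have $\rho\ge\delta M$.*

*Proof.* Suppose that $\rho<\delta M$. Phase $l\in[L]$ consists of $\lfloor4\delta N\rfloor$ independent demands, each equal to $M^l$ with probability $r=\varepsilon/(8\delta)$ and to $M^{l-1}$ otherwise. The phases fit in the horizon because $4\delta L\le24\delta^2/\varepsilon<1$. Let sequence $l$ consist of the first $l$ phases, followed by demands equal to $1$. All statements below hold with probability $1-o(1)$.

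On sequence $l$, the decision $M^{l-1}$ is infeasible in a fraction $\varepsilon/2+o(1)$ of the rounds, so $v_N\le M^{l-1}$. If $x_t\ge M^l$ held in at least $2\delta N$ rounds, the left-hand side of (1.2) would be at least $(\delta-\Delta_N)M^l$. This violates (1.2) for large $N$. Hence $x_t<M^l$ in at least $2\delta N-1$ rounds of phase $l$.

Sequences $l$ and $L$ agree through phase $l$, so the same conclusion holds on sequence $L$ for every $l$. Each such round is infeasible with conditional probability at least $r$. By the Azuma–Hoeffding inequality, the policy is infeasible in at least a fraction $2\delta Lr-o(1)\ge5\delta/4-o(1)$ of the rounds of sequence $L$. The left-hand side of (1.2) is then infinite while $v_N$ is finite, a contradiction. ∎

In terms of the demand range $\Gamma=M^L$, the proposition gives $\rho\ge\delta\,\Gamma^{\varepsilon/(6\delta)}$. Trimming a constant multiple of $\varepsilon$ therefore forces a ratio that grows at least as a power of the range.

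## 6 Conclusion

To compete with a fixed decision that trims a small fraction $\varepsilon$ of the rounds, an online policy must trim about $\sqrt{2\varepsilon}$ of them. With that allowance, it can match the benchmark's VaR and come within the factor (2.2) of its FCVaR. Neither the allowance nor the factor can be improved. We have not determined the exact WCVaR ratio for $\delta>\delta^*$, or the exact ratios when the range of the finite costs is fixed.
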